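\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\pos{{\sf PoS}}
\def\opt{{\sf OPT}}

\begin{document}

\title{On the Price of Stability of\\ Colorful Bin Packing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a colorful bin packing game, selfish items share the costs of unit bins, and two items of the same color may not be adjacent in a bin. Bil\`o, Cellinese, Melideo and Monaco proved that, under egalitarian and proportional cost sharing, the price of stability is unbounded for $m\geq 3$ colors, equals $3$ for two colors, and is at most $2$ when all sizes are equal. We sharpen this characterization for both cost functions, assuming positive sizes under the proportional one.
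If all sizes are positive and within a factor $\rho$ of each other, the price of stability is at most $\lceil\rho\rceil+1$ for every number of colors. This is the exact value when the number of colors is unrestricted, and it exceeds the exact value for $m$ colors by at most $(\lceil\rho\rceil-1)/(m-1)$.
For arbitrary sizes, some Nash equilibrium uses fewer than $2\,\opt+h+2r$ bins, where $h$ counts the items larger than $1/2$ and $r$ counts the items outside the two most frequent colors. None of the three coefficients can be lowered. In particular, for two colors and sizes at most $1/2$, the price of stability is exactly $2$.
Equilibria meeting both upper bounds can be computed in polynomial time under the egalitarian cost function and in pseudo-polynomial time under the proportional one.
\end{abstract}

\section{Introduction}
Bin packing asks for a partition of a set of items into as few unit bins as possible. In its selfish version \cite{B06}, every item chooses its own bin and pays a part of that bin's unit cost. The parts are equal under the {\em egalitarian} cost function, and they follow the item sizes under the {\em proportional} one. The price of stability compares the best pure Nash equilibrium with the minimum number $\opt$ of bins, and the price of anarchy does the same for the worst equilibrium. Without further constraints, the price of stability is $1$ \cite{B06,DE12}.

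Bil\`o, Cellinese, Melideo and Monaco \cite{BCMM} introduced {\em colorful bin packing games}, where each item has one of $m$ colors and neighbors in a bin must differ in color. Their main result is that stability now has a cost. Under both cost functions, the prices of stability and anarchy are $3$ for $m=2$ ({\em black and white games}) and unbounded for $m\geq 3$. Their only finite upper bound for $m\geq3$ requires all items to have exactly the same size, in which case the price of stability is at most $2$. This leaves open whether any guarantee survives when sizes differ even slightly, and what forces the ratio $3$ for two colors.

\noindent{\bf Our Contribution.}
We answer both questions. All results hold under both cost functions, with positive sizes assumed under the proportional one.

Our main result concerns games with $m$ colors whose sizes are positive and within a factor $\rho$ of each other. Writing $q=\lceil\rho\rceil$, we prove that their price of stability satisfies
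$$q+1-\frac{q-1}{m-1}\;\leq\;\pos\;\leq\;q+1$$
(Theorems \ref{lbratio} and \ref{ubratio}). It is therefore exactly $\lceil\rho\rceil+1$ when the number of colors is unrestricted. The bound $2$ of \cite{BCMM} is the case $\rho=1$, and the unboundedness for $m\geq 3$ is the limit $\rho\to\infty$. The difficulty in the upper bound is that a bin cannot reject all the newcomers that fit, so it may absorb items needed elsewhere as separators. We give each color a budget and charge each bin in advance for the items it could still attract.

For arbitrary sizes, let $h$ be the number of items larger than $1/2$, and let $r$ be the number of items outside the two most frequent colors. We show that every game has a Nash equilibrium with at most
$$2\,\opt+h+2r-1$$
bins (Theorem \ref{ubgeneral}). No coefficient can be lowered (Proposition \ref{lbr} and Theorem \ref{bwh}). For two colors we have $r=0$ and $h\leq\opt$, so this strengthens the bound $3$ on the price of stability. For black and white games with sizes at most $\alpha$, the price of stability is exactly $2$ if $0<\alpha\leq1/2$, and it lies between $\max\{2,4\alpha-1\}$ and $2\alpha+1$ if $1/2<\alpha<1$ (Theorem \ref{bwalpha}).

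The upper bounds are constructive. For any number of colors, our algorithms take polynomial time under the egalitarian cost function and pseudo-polynomial time under the proportional one.

The unrestricted worst-case values of \cite{BCMM} are tight, so they can only be sharpened in terms of parameters of the instance. Restricting the sizes does not help the price of anarchy, which is $3$ for $m=2$ and unbounded for $m\geq3$ already for small equal sizes \cite{BCMM}. We do not close the gaps above for fixed $m\geq 3$ or for $1/2<\alpha<1$. We also do not settle whether an equilibrium can be found in polynomial time under the proportional cost function.

\noindent{\bf Related Work.}
The closest work is \cite{BCMM}, and we use several of its ideas. Our algorithms repeatedly extract a bin of maximum weight, as do Algorithm~1 of \cite{BCMM} and the greedy algorithms analyzed in \cite{EK11,DE12} for games without colors. What is new is the restriction of this choice to special families of bins. Bounding the optimum through pairs of bins and through the imbalance between colors comes from the proof of \cite[Theorem IV.2]{BCMM}. The instances in Proposition \ref{lbr} and Lemma \ref{family}, where one bin collects nearly all the tiny items, adapt the lower bounds of \cite{BCMM}.

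Upper bounds on item sizes have been studied for selfish bin packing without colors \cite{EKM} and for online colored bin packing \cite{BSV14}. For colored bin packing without selfish behavior, see also \cite{BBDEKLT15,DE14b,BSM24}. Ciccarelli, Helber and M\"uhmer \cite{CHM26} solve the colored knapsack problem in pseudo-polynomial time for any number of colors, and Ciccarelli and Furini \cite{CF26} give approximation schemes for it. Combining \cite{CHM26} with \cite{BCMM} already yields {\em some} equilibrium in pseudo-polynomial time for every $m$. Our algorithmic contribution is the guarantee on its number of bins.

\section{Model and Preliminaries}
A game consists of a set $X$ of $n\geq 1$ items, listed individually. Item $x$ has a size $s(x)\in[0,1]$, a color in $\{1,\ldots,m\}$ with $m\geq 2$, and a weight $w(x)>0$. We set $w(x)=1$ under the egalitarian cost function and $w(x)=s(x)$ under the proportional one. In the latter case, positive sizes ensure that all cost shares are defined. For $B\subseteq X$, the {\em load} $\ell(B)$ is its total size and $w(B)$ is its total weight. We write $B+x$ for $B\cup\{x\}$.

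A packing divides $X$ into {\em bins}, each of which is a stack of load at most $1$. An item $x$ in bin $B$ pays $\infty$ if it is adjacent to an item of its own color, and $w(x)/w(B)$ otherwise. The packing is {\em feasible} if all costs are finite. An item may deviate to an empty bin, or to the top of another bin with enough room. A packing is a {\em Nash equilibrium} if no deviation strictly lowers the cost of the deviating item. Every equilibrium is feasible.

Throughout, $F$ is the number of nonempty bins of the packing under discussion, $k=\opt$ is the minimum of $F$ over feasible packings, and $V=\ell(X)$. The price of stability $\pos$ of a game is the minimum of $F/k$ over its equilibria. That of a class of games is the supremum over the class. The {\em size ratio} of a game with positive sizes is its largest size divided by its smallest.

Let $n_c(B)$ be the number of items of color $c$ in $B$, and let
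$$d_c(B)=|B|-2n_c(B).$$
This quantity is additive over disjoint sets. A set $B$ can be ordered with no two adjacent items of the same color if and only if $d_c(B)\geq-1$ for all $c$ \cite{BCMM,BSM24}. We call such a set {\em packable} if, in addition, $\ell(B)\leq1$. As in \cite{CHM26}, color $c$ is {\em critical} in a packable set $B$ if $d_c(B)=-1$. At most one color is critical, and it is on top in every feasible order. Summing over the bins of an optimal packing gives
\begin{equation}\label{optlb}
V\leq k\qquad\mbox{and}\qquad -d_c(X)\leq k\quad\mbox{for all }c.
\end{equation}
Two bins {\em clash} if their loads add up to more than $1$. By (\ref{optlb}), a packing has at most $k-1$ disjoint clashing pairs.

Number the bins of a feasible packing $B_1,\ldots,B_F$. We say that $x\in B_i$ {\em can enter} $B_j$, where $j\neq i$, if $\ell(B_j+x)\leq1$ and the color of $x$ differs from the top color of $B_j$.

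\begin{lemma}\label{order}
(i) If the bins of a Nash equilibrium are numbered by non-increasing weight, then no item can enter an earlier bin.

(ii) Suppose that, in a feasible packing,
$$w(B_j+x)\leq w(B_{\min\{i,j\}})$$
whenever $x\in B_i$ can enter $B_j$. Then the packing is a Nash equilibrium, and no item can enter an earlier bin.
\end{lemma}
\begin{IEEEproof}
In a feasible packing, moving to an empty bin never helps. Moving $x\in B_i$ to $B_j$ helps exactly when $x$ can enter $B_j$ and $w(B_j+x)>w(B_i)$. This gives (i). In (ii), the inequality is impossible for $j<i$, and for $j>i$ it says that the move does not help.
\end{IEEEproof}

\section{Efficient Nash Equilibria in General Games}
Rename the colors so that $n_1(X)\geq n_2(X)\geq\cdots\geq n_m(X)$, and call color $1$ black and color $2$ white. Let $r(B)$ count the items of $B$ that are neither black nor white, and let $r=r(X)$. Recall that $h$ counts the items larger than $1/2$.

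We first prove the upper bound $2k+h+2r-1$, then show that its dependence on $r$ is optimal, and finally discuss the running time. Algorithm \ref{alg1} forbids a strict white majority in every bin with more than one item. It chooses the top items so that no deviation can produce such a majority in the destination bin.

\begin{algorithm}[ht]
\caption{An equilibrium for a general game}\label{alg1}
\begin{algorithmic}[1]
\State $Y\gets X$
\While{$Y$ contains a non-white item}
\State Choose a packable $B\subseteq Y$ of maximum weight subject to $d_2(B)\geq0$
\State Pack $B$ feasibly in a new bin, with a white top if $d_2(B)=0$ and a non-white top otherwise
\State $Y\gets Y\setminus B$
\EndWhile
\State Put each item of $Y$ in a bin of its own
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{ne1}
Algorithm \ref{alg1} returns a Nash equilibrium in which no item can enter a bin opened before its own.
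\end{lemma}
\begin{IEEEproof}
Each chosen set is nonempty, since a single non-white item is a candidate. We check that the required orders exist. If $d_2(B)=0$, alternate non-white and white items. If $d_2(B)\geq1$, take any feasible order. If one of its ends is non-white, use that end as the top. Otherwise, two non-white items are adjacent, since they outnumber the white ones. Cut the stack between them and reverse the upper part. The result is feasible and has a non-white top.

Number the bins in order of opening, and suppose that $x\in B_i$ can enter $B_j$. If $d_2(B_j)\geq1$, then $d_2(B_j+x)\geq0$. Otherwise $B_j$ has a white top, so $x$ is non-white and again $d_2(B_j+x)\geq0$. The packable set $B_j+x$ therefore contains a non-white item, and it was contained in $Y$ when $B_{\min\{i,j\}}$ was opened. Hence that bin was chosen in the loop, with $B_j+x$ among the candidates. Lemma \ref{order}(ii) applies.
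\end{IEEEproof}

\begin{theorem}\label{ubgeneral}
Under both cost functions and for any number of colors, Algorithm \ref{alg1} returns a Nash equilibrium with
$F\leq 2k+h+2r-1$.
\end{theorem}
\begin{IEEEproof}
Let $P$, $Z$ and $S$ be the sets of bins with $d_2\geq1$, $d_2=0$ and $d_2=-1$, respectively. Thus $S$ consists of the white singletons opened at the end. By Lemma \ref{ne1}, two bins clash whenever the later one contains a color other than the top color of the earlier one. This has two consequences.
\begin{itemize}
\item[(a)] Every bin of $P$ clashes with every bin of $S$.
\item[(b)] Every bin of $Z$ clashes with every other bin of $P\cup Z$.
\end{itemize}
For (b), if the later bin is in $Z$, it contains two colors. Otherwise the earlier bin has a white top, and the later one contains a non-white item.

Every set $B$ satisfies $d_1(B)+d_2(B)=2r(B)$. Hence $d_2(B)\leq1+2r(B)$ for each bin, and $d_2(X)\leq k+2r$ by (\ref{optlb}). Also $d_2(X)=n_1(X)-n_2(X)+r\geq r$. Since $d_2(X)=\sum_{B\in P}d_2(B)-|S|$, we obtain
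\begin{equation}\label{counts}
|P|\leq|S|+k+2r,\qquad |S|\leq|P|+r.
\end{equation}

{\em Case 1: no bin of $P$ has load at most $1/2$.} Pair as many bins of $S$ as possible with bins of $P$. At most $r$ bins of $S$ are left. The remaining bins of $P\cup Z$ clash pairwise, so we can pair all but at most one of them. There are at most $k-1$ pairs in total, whence $F\leq2k-1+r$.

{\em Case 2: the minimum load $\mu$ of a bin of $P$ is at most $1/2$.} By (a) and (b), each of the $N=|Z|+|S|$ other bins has load greater than $1-\mu\geq 1/2$. In particular $|S|\leq h$, and
\begin{equation}\label{vol1}
\mu|P|+(1-\mu)N\leq k,
\end{equation}
with strict inequality if $N>0$. If $N=0$, then (\ref{counts}) gives $F\leq k+2r\leq2k-1+2r$. Otherwise,
\begin{align*}
(1-\mu)F&<k+(1-2\mu)|P|\\
&\leq 2(1-\mu)k+(1-2\mu)(|S|+2r).
\end{align*}
Thus $F<2k+|S|+2r$, and the claim follows.
\end{IEEEproof}

Our lower bounds in this section and the next use three sizes. Fix an integer $t\geq2$ and $0<\epsilon<1/(t(t+1))$. A {\em medium} item has size $1/t-\epsilon$, and a {\em large} item has size $1-1/t+2\epsilon$. {\em Tiny} items have positive sizes whose sum over the whole game is at most $\epsilon$. The non-tiny content of a bin is then either one large item or at most $t$ medium ones. In both cases there is room for all the tiny items.

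\begin{lemma}\label{absorb}
Suppose that all items are tiny, medium or large, and that the tiny ones are split equally between two colors. In every Nash equilibrium, the bins containing a tiny item hold at most $t(t+2)$ non-tiny items altogether.
\end{lemma}
\begin{IEEEproof}
Let there be $\nu$ tiny items of each of the two colors, and let $B$ be a bin of maximum weight. By Lemma \ref{order}(i), every tiny item outside $B$ has the top color of $B$. Hence $B$ contains all $\nu$ tiny items of one color. It needs at least $\nu-1$ items of other colors to separate them, and at most $t$ of these are non-tiny. So at most $t+1$ tiny items lie outside $B$, and at most $t+2$ bins contain a tiny item.
\end{IEEEproof}

\begin{proposition}\label{lbr}
Under either cost function, the coefficient of $r$ in Theorem \ref{ubgeneral} cannot be lowered by any choice of equilibrium. This holds even for $m=3$, and even if the other coefficients are replaced by arbitrary constants.
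\end{proposition}
\begin{IEEEproof}
Let $t\geq3$ be odd. Take the items of $k$ bins, each holding $t$ medium black items, $(t-1)/2$ tiny white items and $(t-1)/2$ tiny red items. This packing is optimal by (\ref{optlb}), and we have $h=0$ and $2r=(t-1)k$. Every bin without tiny items is a singleton, so Lemma \ref{absorb} gives $F\geq tk-t(t+2)$ in every equilibrium. For $k\geq t(t+2)$ this is at least $2r$, while $k/r\to0$ as $t\to\infty$.
\end{IEEEproof}

We turn to the running time. The following dynamic program keeps a counter only for the color being processed, as in \cite{CHM26}.

\begin{lemma}\label{dp}
Let the items of $Y\subseteq X$ carry non-negative integer labels of total at most $\Lambda$. Fix an integer $b$ and an interval $I_c$ for each color. Consider the sets $B\subseteq Y$ with $|B|=b$ and $n_c(B)\in I_c$ for all $c$. In time polynomial in $\Lambda$ and the input length, one can find, for each attainable label total, such a set of minimum load and such a set of maximum load.
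\end{lemma}
\begin{IEEEproof}
Scan the items grouped by color, taking or skipping each. A state records the position in the scan, the number of items taken, the number taken of the current color, and the label total. When color $c$ ends, discard the states whose color counter is outside $I_c$, and reset the counter. The possible continuations depend only on the state. It therefore suffices to keep a partial set of minimum load and one of maximum load for each of the $O(n^3(\Lambda+1))$ states.
\end{IEEEproof}

\begin{theorem}\label{time1}
For any number of colors, Algorithm \ref{alg1} runs in polynomial time under the egalitarian cost function and in pseudo-polynomial time under the proportional one.
\end{theorem}
\begin{IEEEproof}
In each iteration, try every cardinality $b$. The color constraints read $n_2(B)\leq\lfloor b/2\rfloor$ and $n_c(B)\leq\lceil b/2\rceil$ for $c\neq2$. In the egalitarian case, retain the smallest items of each color up to these limits, and test whether there are $b$ retained items and the $b$ smallest of them fit. In the proportional case, let $D$ be a common denominator of the sizes, and apply Lemma \ref{dp} with labels $Ds(x)$. This produces a set for each attainable load, and we take the largest load not exceeding $1$.
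\end{IEEEproof}

\section{Efficient Nash Equilibria in Black and White Games}
For $m=2$, Theorem \ref{ubgeneral} gives $F<2k+h$. We show that this is asymptotically tight for every value of $h/k$, and then derive bounds in terms of the largest size. Both lower bounds use one family of games.

Fix $t\geq2$ and integers $x,z\geq0$ and $y\geq1$ with $(t-1)y=2x+z$. If $z>0$, let $t$ be even. The game $G(t,x,y,z)$ consists of the items of the following bins:
\begin{itemize}
\item $x$ bins with one large white item and two tiny black items;
\item $y$ bins with $t$ medium black items and $t-1$ tiny white items;
\item $z$ bins with $t/2$ medium items of each color and one tiny black item.
\end{itemize}
Black is critical in each of these bins, so $k=x+y+z$ by (\ref{optlb}). Moreover, $h=x$.

\begin{lemma}\label{family}
Under both cost functions, every Nash equilibrium of $G(t,x,y,z)$ has $F\geq2k+x-y-t(t+3)$.
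\end{lemma}
\begin{IEEEproof}
The tiny items are split equally between the colors, so Lemma \ref{absorb} applies. Among the bins without tiny items, at most one holds between $2$ and $t-1$ items. Indeed, of two such bins, each has room for a medium item and contains medium items of both colors, contrary to Lemma \ref{order}(i). Set aside this bin and all bins containing tiny items.

The other bins hold at least $x+ty+tz-t(t+3)$ items. Each is a singleton or holds $t$ medium items. There are at most $z$ bins of the latter kind: none exists if $z=0$, and otherwise each uses $t/2$ of the $tz/2$ medium white items. Hence
$$F\geq x+ty+tz-t(t+3)-(t-1)z.$$
Since $ty=y+2x+z$, this is the claimed bound.
\end{IEEEproof}

\begin{theorem}\label{bwh}
Let $0\leq\eta\leq1$. Under both cost functions, the price of stability of black and white games with $h\leq\eta k$ is exactly $2+\eta$.
\end{theorem}
\begin{IEEEproof}
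The upper bound is Theorem \ref{ubgeneral}. For the lower bound, take $t$ even and an integer $L\geq 1$, and set
\begin{gather*}
x=(t-1)\lfloor\eta L\rfloor,\qquad y=L+\lfloor\eta L\rfloor,\\
z=(t-1)(L-\lfloor\eta L\rfloor).
\end{gather*}
Then $k=(t-1)L+y$ and $h=x\leq\eta k$. Let $L\to\infty$ and then $t\to\infty$. The ratio $(x-y-t(t+3))/k$ tends to $\eta$, and Lemma \ref{family} completes the proof.
\end{IEEEproof}

\begin{theorem}\label{bwalpha}
Under both cost functions, the price of stability of black and white games with sizes at most $\alpha$ equals $2$ if $0<\alpha\leq1/2$. If $1/2<\alpha<1$, it satisfies
$$\max\{2,4\alpha-1\}\leq\pos\leq2\alpha+1.$$
\end{theorem}
\begin{IEEEproof}
The games used above for $\eta=0$ have sizes below $1/t$, so the lower bound $2$ holds for every $\alpha>0$. For $\alpha\leq1/2$ we have $h=0$, and Theorem \ref{ubgeneral} matches it.

Let $1/2<\alpha<1$. The proof of Theorem \ref{ubgeneral} gives $F<2k$, except possibly in Case 2 with $S\neq\emptyset$. In that case a single item has size greater than $1-\mu$, so $\mu>1-\alpha$. By (\ref{counts}) we have $|P|-N\leq k$, and (\ref{vol1}) yields
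\begin{align*}
F&=2\bigl(\mu|P|+(1-\mu)N\bigr)+(1-2\mu)(|P|-N)\\
&\leq(3-2\mu)k<(2\alpha+1)k.
\end{align*}
For the lower bound, let $t=\lceil1/(1-\alpha)\rceil-1\geq2$. Then $1-1/t<\alpha$, so all sizes are at most $\alpha$ when $\epsilon$ is small. Take $x=(t-1)L$, $y=2L$ and $z=0$. As $L\to\infty$, Lemma \ref{family} gives $\pos\geq3-4/(t+1)\geq4\alpha-1$.
\end{IEEEproof}

\section{Efficient Nash Equilibria in Games with Bounded Size Ratio}
Let ${\cal R}_{m,\rho}$ be the class of games with $m$ colors, positive sizes and size ratio at most $\rho$. We begin with the lower bound. In its instances, a bin with no room for another black item still has room for about $\rho$ small items, and it attracts them as long as two colors of small items are available.

\begin{theorem}\label{lbratio}
Let $m\geq2$, $\rho\geq1$ and $q=\lceil\rho\rceil$. Under both cost functions,
$$\pos({\cal R}_{m,\rho})\geq q+1-\frac{q-1}{m-1}.$$
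\end{theorem}
\begin{IEEEproof}
Fix an integer $j\geq2$ and a multiple $k$ of $m-1$. Rescale so that the capacity is $K=j\rho+j+q-1$. There are $jk$ black items of size $\rho$. There are also $\nu=(j-1)k$ {\em small} items of size $1$, split equally among the other $m-1$ colors.

A feasible bin holds at most $j$ black items, because $j+1$ of them need $j$ separators and $(j+1)\rho+j>K$. Since $j$ black items and $j-1$ small items fit together, the optimum is $k$.

Fix an equilibrium and order its bins by non-increasing weight. For a bin $B$ with $b$ black items and $o$ small items, let $f(B)=1+o-b\geq0$. Then
\begin{equation}\label{sumf}
\sum_B f(B)=F-k.
\end{equation}
Call $B$ {\em full} if it has no room for a small item, and put $\theta=q/(j+q-1)\geq1/j$. We need two estimates.
\begin{itemize}
\item If $B$ is full, then $o>K-1-j\rho$, so $o\geq j+q-1$. Hence $f(B)\geq o-(j-1)\geq\theta o$.
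\item If black is not critical in $B$, then $o\geq b$. Hence $f(B)\geq\max\{1,o-j+1\}\geq o/j$.
\end{itemize}
By Lemma \ref{order}(i), all small items after a non-full bin have its top color. So at most $\nu/(m-1)$ small items come after the first non-full bin. A bin in which black is critical is non-full and has a black top, so no small item comes after the first such bin.

Set aside the first non-full bin and the first bin in which black is critical, if they exist. They hold at most $2K$ small items. Every other small item contributes at least $1/j$ to (\ref{sumf}), and at least $\theta$ unless it comes after the first non-full bin. Therefore
$$F-k\geq\theta(\nu-2K)-\Bigl(\theta-\frac1j\Bigr)\frac{\nu}{m-1}.$$
Divide by $k$, let $k\to\infty$, and then let $j\to\infty$. Since $(j-1)\theta\to q$ and $(j-1)/j\to1$, the claim follows.
\end{IEEEproof}

The rest of the section proves the upper bound.

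\begin{theorem}\label{ubratio}
Under both cost functions and for every $m\geq 2$, each game in ${\cal R}_{m,\rho}$ has a Nash equilibrium with $F\leq(\lceil\rho\rceil+1)k$. It can be computed in polynomial time under the egalitarian cost function and in pseudo-polynomial time under the proportional one, with $m$ and $\rho$ part of the input.
\end{theorem}

Let $a$ and $A$ be the smallest and the largest size. From now on, let $q=\lceil A/a\rceil\leq\lceil\rho\rceil$. We aim for $F\leq(q+1)k$, and first dispose of the games whose bins hold few items.

\begin{lemma}\label{few}
If $q\geq n$ or $a>1/(2q+1)$, then every Nash equilibrium has $F\leq(q+1)k$.
\end{lemma}
\begin{IEEEproof}
The first case follows from $F\leq n$. In the second, a feasible bin holds at most $2q$ items, and so at most $q$ of any color. Thus $n_c(X)\leq qk$ for all $c$.

Call a bin {\em light} if its load is at most $1/2$. If there is no light bin, then $F<2k$. Otherwise, since bins with different top colors clash by Lemma \ref{order}(i), all light bins have the same top color $c$. At most $qk$ bins have top color $c$, so we are done if there are at most $k$ other bins. Suppose there are more. Each of them clashes with each light bin, so there are fewer than $k$ light bins, and each can be given its own clashing partner. All unpaired bins have load above $1/2$, and hence $F<2k$.
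\end{IEEEproof}

In the cases of Lemma \ref{few} we use Algorithm \ref{alg1}. For $q=1$ we use \cite[Theorem V.2]{BCMM}: if all sizes are equal, an equilibrium with $F\leq2k$ can be computed in time polynomial in $n$, for any number of colors. We may therefore assume
\begin{equation}\label{assume}
2\leq q<n\qquad\mbox{and}\qquad A\leq qa<1/2.
\end{equation}

Call a packable set $B$ {\em roomy} if $\ell(B)\leq1-A$, so that any further item fits. The empty set is roomy. For a packable set $B$ and a color $c$, define
\begin{align*}
u(B)&=\min\Bigl\{q-1,\Bigl\lfloor\frac{1-\ell(B)}{a}\Bigr\rfloor\Bigr\},\\
\chi_c(B)&=\max\{0,\;d_c(B)+u(B)-(q-1)\}.
\end{align*}
We call $\chi_c(B)$ the {\em charge} of $B$ to color $c$. A non-roomy bin can receive at most $u(B)$ more items. Its charge thus bounds the amount by which $d_c$ could come to exceed $q-1$.

\begin{lemma}\label{charge}
For every packable set $B$ and color $c$:
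\begin{itemize}
\item[(i)] $\chi_c(B)\leq\max\{0,d_c(B)\}$, with equality if $B$ is roomy;
\item[(ii)] $-1\leq\min\{0,d_c(B)\}\leq d_c(B)-\chi_c(B)\leq q-1$;
\item[(iii)] if $B$ is not roomy, $x\notin B$ and $B+x$ is packable, then $\chi_c(B+x)\leq\chi_c(B)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $0\leq u(B)\leq q-1$. If $B$ is roomy, then $(1-\ell(B))/a\geq A/a>q-1$, so $u(B)=q-1$. This gives (i) and (ii). If $B$ is not roomy, then $(1-\ell(B))/a<A/a\leq q$, so $u(B)$ equals the floor in its definition. Adding an item then lowers $u$ by at least $1$ and raises $d_c$ by at most $1$, which gives (iii).
\end{IEEEproof}

Algorithm \ref{alg2} pays the charges from budgets $R_c$, which include a reserve
$$M=\max\Bigl\{\Bigl\lceil\frac{V}{1-A}\Bigr\rceil,\;\max_c\bigl(-d_c(X)\bigr)\Bigr\}.$$
A packable set $B\subseteq X$ is {\em affordable} if $\chi_c(B)\leq R_c$ for every color $c$.

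\begin{algorithm}[ht]
\caption{An equilibrium for a game satisfying (\ref{assume})}\label{alg2}
\begin{algorithmic}[1]
\State $Y\gets X$, and $R_c\gets d_c(X)+M$ for every $c$
\While{$Y$ contains at least two colors}
\State Choose an affordable $B\subseteq Y$ of maximum weight
\State Pack $B$ in a new bin, in any feasible order
\State $Y\gets Y\setminus B$, and $R_c\gets R_c-\chi_c(B)$ for every $c$
\EndWhile
\State Put each item of $Y$ in a bin of its own
\end{algorithmic}
\end{algorithm}

The budgets are always non-negative, so the empty set is affordable and line 3 is well defined. They never increase, so an affordable set was also affordable at all earlier times. Between iterations,
\begin{equation}\label{budget}
R_c-d_c(Y)=M+\sum_B\bigl(d_c(B)-\chi_c(B)\bigr),
\end{equation}
where the sum runs over the bins chosen so far. Each non-roomy bin has load above $1-A$, so fewer than $M$ non-roomy bins are ever chosen.

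The next lemma is the key step. It says that the budgets never exclude a packable one-item extension of a chosen bin, even when the new item comes from an earlier bin.

\begin{lemma}\label{closure}
Consider an iteration of Algorithm \ref{alg2} that chooses $B$, with $Y$ and the budgets as they are at its start.
\begin{itemize}
\item[(i)] For every $x\in X\setminus B$, if $B+x$ is packable, then it is affordable.
\item[(ii)] If $B$ is roomy, then the color of every item of $Y\setminus B$ is critical in $B$. In particular, $B$ is nonempty and this iteration is the last.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We use induction on the iterations. If $B$ is not roomy, then (i) follows from Lemma \ref{charge}(iii) and (ii) is vacuous. So let $B$ be roomy. By induction, all earlier bins are non-roomy, and there are fewer than $M$ of them. Equation (\ref{budget}) and Lemma \ref{charge}(ii) give
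\begin{equation}\label{slack}
R_c\geq d_c(Y)+1\quad\mbox{for all }c.
\end{equation}
By Lemma \ref{charge}(i), we have $d_c(B)\leq R_c$ for all $c$. We claim that all these inequalities are strict.

Suppose that $d_c(B)=R_c$. Then (\ref{slack}) gives $d_c(Y\setminus B)\leq-1$, so color $c$ has a strict majority in $Y\setminus B$. Only one color can have such a majority, and hence $d_e(B)\leq R_e-1$ for all $e\neq c$. Take $x\in Y\setminus B$ of color $c$. The set $B+x$ is packable, since $B$ is roomy and $d_c(B)=R_c\geq0$. Moreover, $d_e(B+x)\leq R_e$ for every color $e$, including $c$. By Lemma \ref{charge}(i), $B+x$ is affordable, which contradicts the choice of $B$. This proves the claim.

By the claim, $d_c(B+x)\leq R_c$ for every item $x$ and color $c$, and (i) follows from Lemma \ref{charge}(i). Now let $x\in Y\setminus B$. By (i) and the choice of $B$, the set $B+x$ is not packable. Since $x$ fits, its color must be critical in $B$. At most one color is critical, and none is critical in the empty set. This proves (ii).
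\end{IEEEproof}

Thus every chosen bin is nonempty, and the algorithm terminates. We call the items packed in line 7 {\em leftover} items. They all have the same color.

\begin{lemma}\label{ne2}
Algorithm \ref{alg2} returns a Nash equilibrium.
\end{lemma}
\begin{IEEEproof}
Number the bins in order of opening, and suppose that $x\in B_i$ can enter $B_j$. The two bins are not both leftover singletons, so $B_{\min\{i,j\}}$ was chosen in the loop. At that time $B_j+x$ was contained in $Y$. By Lemma \ref{order}(ii), it suffices to show that $B_j+x$ was then affordable. If $B_j$ was chosen in the loop, this follows from Lemma \ref{closure}(i), since the budgets never increase.

Otherwise $B_j=\{y\}$ for a leftover item $y$ of some color $c$. We show that $\{x,y\}$ is affordable even under the final budgets. Its charges to the colors of $x$ and $y$ are $0$, and its charge to any other color $e$ is at most $2$. At the end of the loop, $d_e(Y)=|Y|\geq1$. In (\ref{budget}) for color $e$, each non-roomy bin contributes at least $-1$. If a roomy bin was chosen, then $c$ is critical in it. Thus $e$ is not, and its contribution is non-negative by Lemma \ref{charge}(ii). Hence $R_e\geq1+M-(M-1)=2$.
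\end{IEEEproof}

\begin{lemma}\label{count2}
Algorithm \ref{alg2} opens at most $(q+1)k$ bins.
\end{lemma}
\begin{IEEEproof}
If there is no leftover item, then all bins but at most one have load above $1-A>1/2$, so $F\leq2k$. Otherwise, let $c$ be the leftover color. Let $P$ be the set of bins in which $c$ is critical, and let $N$ be the number of other bins. The set $P$ includes the leftover singletons and the roomy bin chosen in the loop, if there is one. So all bins outside $P$ are non-roomy and were chosen in the loop.

The charges to $c$ add up to at most $d_c(X)+M$. By Lemma \ref{charge}(ii),
$$d_c(X)+|P|=\sum_{B\notin P}d_c(B)\leq d_c(X)+M+(q-1)N.$$
By (\ref{optlb}), $M<k/(1-A)+1$. Writing $p=|P|-1$, we obtain
\begin{equation}\label{lp1}
p-(q-1)N<\frac{k}{1-A}.
\end{equation}

Next we bound the total load. Let $x$ be a smallest item of color $c$ among the leftover items and the items of the roomy bin chosen in the loop, and let $\mu=s(x)\in[a,1/2)$. Every bin of $P$ has load at least $\mu$. Consider a bin $B\notin P$. We have $d_c(B)\geq0$, and $x$ was in $Y$ when $B$ was chosen. If $x$ fitted in $B$, then $B+x$ would be affordable by Lemma \ref{closure}(i), contradicting that choice. Hence $\ell(B)>1-\mu$, and
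$$\mu|P|+(1-\mu)N\leq k.$$
If $|P|\leq N$, the left side is at least $F/2$, and we are done. Otherwise it is increasing in $\mu$, so
\begin{equation}\label{lp2}
ap+(1-a)N\leq k.
\end{equation}
Add $1-2a>0$ times (\ref{lp1}) to $q$ times (\ref{lp2}). This gives
$$\bigl(1+(q-2)a\bigr)(p+N)<\Bigl(q+\frac{1-2a}{1-A}\Bigr)k.$$
By (\ref{assume}),
\begin{align*}
q+\frac{1-2a}{1-A}&=q+1+\frac{A-2a}{1-A}\\
&\leq q+1+2(q-2)a\\
&\leq(q+1)\bigl(1+(q-2)a\bigr).
\end{align*}
Hence $F-1=p+N<(q+1)k$. Both sides are integers, so the lemma follows.
\end{IEEEproof}

It remains to implement line 3. Affordability may impose a lower bound on the load, so taking the smallest items is no longer enough.

\begin{lemma}\label{time2}
Algorithm \ref{alg2} runs in polynomial time under the egalitarian cost function and in pseudo-polynomial time under the proportional one.
\end{lemma}
\begin{IEEEproof}
Try every $b\leq n$ and $v\in\{0,\ldots,q-1\}$, and look for sets $B\subseteq Y$ with $|B|=b$ and
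$$-1\leq b-2n_c(B)\leq R_c+q-1-v\quad\mbox{for all }c.$$
Require also that $\ell(B)\in J$, where $J=(1-(v+1)a,1]$ if $v<q-1$ and $J=[0,1]$ if $v=q-1$. Such a set has $u(B)\leq v$, so it is affordable. Conversely, every affordable subset of $Y$ meets these conditions with $v=u(B)$. Since $q<n$, there are $O(n^2)$ pairs $(b,v)$.

In the proportional case, apply Lemma \ref{dp} with the exact labels used in Theorem \ref{time1}, and take the largest attainable load in $J$.

In the egalitarian case, any set meeting the conditions will do. Apply Lemma \ref{dp} with labels $\lfloor ns(x)/a\rfloor$, whose total is at most $n^2q\leq n^3$. Two sets with the same label total have loads differing by less than $a$, whereas $J$ has length at least $a$. Fix a label total for which some set meeting the count constraints has its load in $J$. The minimum and maximum loads for this total cannot lie on opposite sides of $J$, so one of them is in $J$. It therefore suffices to test the sets returned by the lemma.
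\end{IEEEproof}

Lemmas \ref{ne2}, \ref{count2} and \ref{time2} complete the proof of Theorem \ref{ubratio}. Letting $m\to\infty$ in Theorem \ref{lbratio} gives the exact value.

\begin{corollary}
Let $\rho\geq1$. Under both cost functions, the price of stability of colorful bin packing games with positive sizes, size ratio at most $\rho$ and an unrestricted number of colors is exactly $\lceil\rho\rceil+1$.
\end{corollary}

\end{document}
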